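# Flatness Does Not Make Batch-Normalized Networks Generalize Unless Inference Is Changed

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Li and Ma (2023) state that nearly flattest two-layer ReLU networks with a simplified BatchNorm learn xor from specially structured training sets. They hypothesize that the structure is only a technical convenience. We determine how much flatness guarantees for this architecture, and find three regimes.

1. With the usual frozen batch statistics, their statement is false. On $n$ i.i.d. samples in dimension $d$, networks of width $O(n/d)$ can be arbitrarily close to minimal sharpness and misclassify almost every input.
2. If the test input enters the statistics with weight $\alpha$, the worst error of wide networks within $\kappa$ of minimal sharpness is $\tilde\Theta\big(\kappa(\sqrt\alpha+d/(n\sqrt\alpha))\big)$. The same trained networks thus need exponentially, quadratically or linearly many samples, depending only on how they are evaluated.
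3. When $\kappa$ and $\alpha$ vanish together, $O(d)$ i.i.d. samples give uniform recovery. This proves the hypothesis in a corrected form.

## 1 Introduction

Flat minimizers of the training loss are often expected to generalize (Hochreiter and Schmidhuber, 1997), and optimizers such as SAM are designed to find them (Foret et al., 2021). The expectation has been confirmed for two-layer networks without bias under distributional assumptions (Wu and Su, 2023; Wen et al., 2023; Vardhan et al., 2026). It can fail in convex problems (Schliserman et al., 2025). It can also fail in networks with bias, where rarely active neurons cost little sharpness (Wen et al., 2023; Liang et al., 2025a,b).

Normalization appears to restore the guarantee. Wen, Li and Ma (2023), henceforth WLM, add a simplified BatchNorm to a network with bias, which makes memorizing the training set expensive. Their Theorem 3.2 states that all interpolating models sufficiently close to minimal sharpness approximate xor uniformly. It assumes a *complete* training set, in which the irrelevant coordinates of each sample occur with all four values of the relevant ones. They hypothesize that this assumption is mainly technical.

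**Question 1.** *Do all nearly flattest batch-normalized networks generalize from polynomially many i.i.d. samples?*

The answer is no, and the theorem fails even on complete training sets. BatchNorm divides a neuron by its size on the training set. A neuron that barely reaches that set can therefore be enormous elsewhere, at almost no cost in sharpness. We show that such neurons make flatness no more useful than counting parameters.

Summers and Dinneen (2020) observed that BatchNorm outputs are bounded in training and unbounded at inference. They proposed giving the test input a weight in its own statistics, as did Singh and Shrivastava (2019). A similar device is classical in online regression (Vovk, 2001; Azoury and Warmuth, 2001). Summers and Dinneen also found experimentally that the best weight need not be the reciprocal of the batch size.

**Question 2.** *Does weighting the test input restore the guarantee, and what is the best rate it can give?*

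We answer this with upper and lower bounds that match up to logarithms. To our knowledge, these are the first such bounds for flat batch-normalized networks.

| Inference rule | Worst error of a nearly flattest model | Samples needed |
|---|---|---|
| Frozen statistics ($\alpha=0$) | $1-o(1)$ (Theorem 3.1) | $2^{\Theta(d)}$ |
| Test input joins the batch ($\alpha=1/n$) | $\tilde\Theta(\min\{1,d/\sqrt n\})$ (Theorem 4.1) | $\tilde\Theta(d^2)$ |
| Test input counted $d$ times ($\alpha=d/n$) | $\tilde\Theta(\sqrt{d/n})$ (Theorem 4.1) | $\tilde\Theta(d)$ |

**Table 1: Overview of the results.** The sharpness slack is any fixed positive constant, the width is large, and $d\ll n\le 2^{d/4}$. All rows concern the same set of trained parameters.

- **Regime I.** With frozen statistics, the worst error at width $m$ is $\tilde\Theta(\min\{1,md/n\})$, however small the slack.
- **Regime II.** With weighted statistics, flatness gives a width-independent guarantee for every data distribution. On xor, no weight gives a rate better than $\sqrt{d/n}$ at fixed slack.
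- **Regime III.** As the slack and the weight vanish together, linearly many i.i.d. samples can replace a complete training set.

## 2 Setup

**Architecture.** A *neuron* is a function $h(x)=\mathrm{relu}(w^\top x+b)$. Let $P_n$ denote the average over the training set, with inner product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$. The model 2-MLP-Sim-BN of WLM has neurons $h_1,\dots,h_m$, gains $\gamma\in\mathbb R^m$ (a vector, as in their proofs), and output weights $W_2\in\mathbb R^m$. Write
$$a_j=\gamma[j]W_2[j],\qquad \phi_j=h_j/\|h_j\|_n .$$
We require $\|h_j\|_n>0$, so dead neurons are excluded. For $\alpha\ge0$, define
$$f^\alpha_\theta(x)=\sum_{j=1}^m \frac{a_j\,h_j(x)}{\sqrt{\|h_j\|_n^2+\alpha h_j(x)^2}}=\sum_{j=1}^m a_j\psi(\phi_j(x)),\qquad \psi(u)=\frac{u}{\sqrt{1+\alpha u^2}}.$$

The model of WLM is $f^0_\theta$. Training always uses $f_\theta^0$, and $\alpha$ affects only inference. Up to a positive factor on the output, $\alpha=1/n$ appends the test input to the batch. In the same sense, general $\alpha$ is the rule of Summers and Dinneen, without centering and with weight $\alpha/(1+\alpha)$.

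Put $\tau=\alpha^{-1/2}$. On $u\ge0$, the function $\psi$ is increasing and 1-Lipschitz, and
$$0\le\psi(u)\le\min\{u,\tau\},\qquad u-\psi(u)\le\sqrt\alpha\,u^2. \tag{1}$$

**Data distribution.** Unless stated otherwise, $P$ is the xor distribution: $x$ is uniform on $\{\pm1\}^d$ with $d\ge4$, and $y=x[1]x[2]$. Write $z=x[3:d]$. The value $k\in\{\pm1\}^2$ of the first two coordinates defines four *clusters*, with labels $y_k$ and empirical masses $p_k$. A training set is *complete* if its inputs are $\{\pm1\}^2\times S$, where $S-S$ spans $\mathbb R^{d-2}$.

**Loss and sharpness.** The training loss is $L(\theta)=P_n(f^0_\theta-y)^2$. A model is *interpolating* if $L(\theta)=0$ and $L$ is twice differentiable at $\theta$. Its sharpness is $\mathrm{Tr}\,\nabla^2L(\theta)$.

**Definition 2.1.** An interpolating model is *$\kappa$-flat* if its sharpness is within $\kappa>0$ of the infimum over interpolating models of the same width. For $n$ i.i.d. samples, the *worst-case error* is
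$$\mathrm{Err}_m(\kappa,\alpha)=\mathbb E\ \sup\big\{P(yf^\alpha_\theta(x)\le0):\ \theta\text{ is }\kappa\text{-flat and has width }m\big\}.$$

WLM also allow a positive slack, because the infimum is approached as the first layer grows. The next reduction is essentially their Lemma A.3.

**Lemma 2.1.** *Every interpolating model has sharpness at least $4\|a\|_1$. If no preactivation vanishes on the training set, rescaling brings the sharpness arbitrarily close to $4\|a\|_1$ without changing any $a_j$ or $\phi_j$.*

*Proof.* The Hessian is positive semidefinite. Its diagonal entries at $W_2[j]$ and $\gamma[j]$ are $2\gamma[j]^2$ and $2W_2[j]^2$. Their sum is at least $4|a_j|$, with equality when $|\gamma[j]|=|W_2[j]|$. Multiplying the first layer by $t$ leaves the loss invariant and divides the other diagonal entries by $t^2$. ∎

**The reference model.** The neuron $\mathrm{relu}(k[1]x[1]+k[2]x[2]-1)$ is the indicator of cluster $k$. Its normalization $\chi_k$ equals $p_k^{-1/2}$ on that cluster. The *reference model* is $\sum_k y_k\sqrt{p_k}\,\chi_k$, with empty clusters omitted. It interpolates, satisfies $|f^\alpha|\le1$, and has
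$$\|a\|_1=B_0:=\sum_k\sqrt{p_k}\le2.$$
Any model can be widened by adding copies of a neuron with $\gamma[j]=W_2[j]=0$.

**Proposition 2.1.** *The infimum of sharpness equals $4B_0$ for all $m\ge4$ in each of these cases:*

*(a) for every complete training set;*

*(b) for $n\ge C_0d$ i.i.d. samples, on an event $\mathcal E$ of probability at least $1-e^{-d/3}/n$.*

Part (a) is due to WLM. Both parts are proved in Appendix A.1. In either case we obtain the following criterion.

$(\ast)$ *An interpolating model with nonvanishing training preactivations and $\|a\|_1\le B_0+\kappa/8$ is $\kappa$-flat after rescaling.*

**Notations.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The absolute constant $C_0$ is fixed, and is large enough that $C_0d\le n\le2^{d/4}$ forces $d\ge100$. Tildes hide powers of $\log n$. An *$r$-face* is a subset $F$ of the cube obtained by fixing the first $r$ coordinates. We write $D_F(x)$ for the number of those coordinates on which $x$ disagrees with $F$. This is an affine function on the cube. For $r\ge2$, the label has a constant value $y_F$ on $F$.

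## 3 Regime I: With Frozen Statistics, Flatness Is No Better Than Counting Parameters

### 3.1 Nearly flattest models can fail on a complete training set

Theorem 3.2 of WLM asserts the following. For every complete training set, width and $\epsilon>0$, there is $\kappa>0$ such that all $\kappa$-flat models satisfy $\max_x|f^0_\theta(x)-y|\le\epsilon$. Six neurons suffice for a counterexample.

**Proposition 3.1.** *Fix a complete training set and a point $x^*$ of the cube outside it. For all $\kappa,M>0$, some $\kappa$-flat model of width 6 has $f^0_\theta(x^*)\ge M$.*

*Proof.* Let $z^*=x^*[3:d]$ and $\ell(x)=z^{*\top}z-\max_{s\in S}z^{*\top}s$. Then $\ell(x^*)>0$. On the training set, $\ell=0$ on a fraction $q>0$ of the points, and $\ell\le-2$ on the rest.

The neurons $h_\lambda=\mathrm{relu}(1+\lambda\ell)$ with $\lambda\ge1$ therefore all agree on the training set. Add $h_\lambda$ and $h_1$ to the reference model, with weights $\kappa/16$ and $-\kappa/16$. The result interpolates and is $\kappa$-flat by $(\ast)$. Wherever $\ell(x)>0$,
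$$f_\theta^0(x)=y+\frac{\kappa(\lambda-1)\ell(x)}{16\sqrt q},$$
which tends to infinity with $\lambda$. ∎

For example, let $S$ consist of the vectors with at most one negative coordinate, and let $z^*=(-1,\dots,-1)$. The model then exceeds $M$ at *every* unseen input.

The gap in the original argument is in Lemma A.2 of WLM, which normalizes the first layer and passes to a limit by continuity. A limiting neuron can vanish on the whole training set, and there the model is undefined. The neurons $h_\lambda/\lambda$ have such a limit.

### 3.2 Width $O(n/d)$ suffices to misclassify almost every input

**Theorem 3.1.** *Let $C_0d\le n\le2^{d/4}$ and $m\ge7$. For every $\kappa>0$,*
$$(1-4e^{-d/25})\min\Big\{1,\Big\lfloor\frac{m-4}3\Big\rfloor\frac d{16n}\Big\}\ \le\ \mathrm{Err}_m(\kappa,0)\ \le\ \frac{Cmd\log n}{n}.$$
*The upper bound holds even if the supremum is taken over all interpolating models of width $m$.*

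At width $m\ge48n/d+7$, the error is exponentially close to one. For comparison, the memorizing models that WLM construct for other architectures have width $n$ and output zero on unseen inputs. The models below output the wrong sign.

The upper bound is proved in Appendix A.2. For the lower bound, we treat about $d$ samples at a time by passing a hyperplane through them, an idea that goes back to Baum (1988). We state the construction for general $\alpha$ because Section 4 uses it again.

**Lemma 3.1.** *Let $C_0d\le n\le2^{d/4}$ and $\alpha\ge0$. If an integer $K\ge1$ satisfies $4+3K\le m$ and $64K\sqrt\alpha\le\kappa$, then*
$$\mathrm{Err}_m(\kappa,\alpha)\ge(1-4e^{-d/25})\min\{1,Kd/(16n)\}.$$

*Proof.* Let $r=\lceil\log_2(8n/d)\rceil$, so that $3\le r\le d/4$. The number $N$ of samples in a given $r$-face is binomial with mean in $(d/16,d/8]$. Call the face *usable* if $1\le N\le d/4$. Since $\mathbb E2^N\le e^{d/8}$, a face is unusable with probability at most
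$$e^{-d/16}+e^{d/8}2^{-d/4}\le2e^{-d/25}.$$

*Three neurons for one face.* Let $F$ be usable, and write $u=x[r+1:d]$. Let $V$ be the span of the vectors $u$ of the samples in $F$. A vector in $V$ is determined by a suitable set of $\dim V$ coordinates, so $V$ contains at most $2^{d/4}$ sign vectors (Odlyzko, 1988). Hence $u\notin V$ on at least a fraction $1-2^{-d/2}$ of $F$.

Choose $v\in V^\perp$ with $v^\top u\neq0$ for every sign vector $u\notin V$. This only excludes finitely many proper subspaces of $V^\perp$. Scale $v$ so that $\|v\|_1\le1$. Pick a sample $x^\circ\in F$, and for $\lambda>0$ set
$$\ell(x)=1-d+x^\top x^\circ,\qquad h_0=\mathrm{relu}(\ell),\qquad h_\pm=\mathrm{relu}\big(\ell+\lambda(\pm v^\top u-D_F)\big).$$

We have $\ell(x^\circ)=1$, and $\ell\le-1$ elsewhere on the cube. The terms $\pm v^\top u-D_F$ vanish on the samples in $F$ and are nonpositive outside $F$. So all three neurons vanish outside $F$. On the training set they all equal the indicator of $x^\circ$, with nonvanishing preactivations.

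Give $h_+,h_-,h_0$ the weights $-y_F\mu,\ -y_F\mu,\ 2y_F\mu$, where $\mu=\kappa/(32K)$. Their contributions to $f^0$ cancel on the training set.

Now let $x\in F$ have $u\notin V$. One of $h_\pm(x)$ tends to infinity with $\lambda$, the other two neurons vanish at $x$, and the normalizers do not depend on $\lambda$. The contribution to $yf^\alpha(x)$ therefore tends to $-\mu\tau\le-2$, or to $-\infty$ when $\alpha=0$. The reference model contributes at most 1. For large $\lambda$, every such $x$ is misclassified.

*Combining faces.* Fix $K'=\min\{K,2^r\}$ faces before drawing the sample. Add the three neurons to the reference model for each usable one. Different faces do not interact, and $\|a\|_1\le B_0+4K\mu=B_0+\kappa/8$. By $(\ast)$, the model is $\kappa$-flat on $\mathcal E$. Hence
$$\mathrm{Err}_m(\kappa,\alpha)\ge K'2^{-r}\big(1-2e^{-d/25}-e^{-d/3}/n\big)(1-2^{-d/2}).$$
The claim follows from $2^{-r}>d/(16n)$. ∎

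Taking $\alpha=0$ and $K=\lfloor(m-4)/3\rfloor$ proves the lower bound in Theorem 3.1.

A bound on the parameter norm would not exclude the added neurons. Each is active at a single training input, so its normalized training values are locally constant in its first-layer parameters. Those parameters contribute no sharpness and can be scaled down freely. When $\alpha=0$, the weight $\mu$ can be arbitrarily small as well.

## 4 Regime II: With Weighted Statistics, All Flat Models Generalize, but Slowly

### 4.1 The best weight is about $d/n$

Define
$$R=\sqrt\alpha+\frac d{n\sqrt\alpha}.$$

**Theorem 4.1.** *Let $C_0d\le n\le2^{d/4}$, $0<\alpha\le1/4$, $\kappa\ge8000\sqrt\alpha$ and $m\ge\kappa/\sqrt\alpha$. Then*
$$c\min\{1,\kappa R\}\ \le\ \mathrm{Err}_m(\kappa,\alpha)\ \le\ C\kappa R\log^2n .$$

For the natural weight $\alpha=1/n$, we get $R=(d+1)/\sqrt n$, so quadratically many samples are needed at fixed slack. The minimum of $R$ is $2\sqrt{d/n}$, attained at $\alpha=d/n$. In particular, at fixed slack no weight in this range gives the rate $\tilde O(d/n)$ that WLM prove for networks without bias.

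The two terms of $R$ have different causes. If $\alpha$ is too small, the neurons of Lemma 3.1 remain large on test inputs. If $\alpha$ is too large, neurons that cancel in training stop cancelling at inference. We prove the lower bound here and the upper bound in Appendix A.4.

*Proof of the lower bound.* If $\alpha\le d/n$, then $R\le2\tau d/n$. Apply Lemma 3.1 with $K=\lfloor\kappa\tau/64\rfloor$.

Suppose $\alpha>d/n$, so that $R\le2\sqrt\alpha$. Let $r=\lfloor\log_2(1/\alpha)\rfloor$. Then $2\le r\le d/4$ and $\alpha\le2^{-r}<2\alpha$. Split an $r$-face $F$ into two $(r+1)$-faces $F_1,F_2$. Let their empirical masses be $q_1,q_2$, and put $q=q_1+q_2$.

Call $F$ *balanced* if $q_1,q_2\in[\alpha/4,2\alpha]$. Each $nq_i$ is binomial with mean at least $d/2$. By Chebyshev's inequality, $F$ is balanced with probability at least $1-16/d$.

The indicator of $F$ is the neuron $\mathrm{relu}(1-2D_F)$, and likewise for $F_1$ and $F_2$. For balanced $F$, give these three neurons the weights
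$$-200y_F\sqrt q,\qquad200y_F\sqrt{q_1},\qquad200y_F\sqrt{q_2}.$$
They cancel identically in $f^0$, and their total absolute weight is at most $1000\sqrt\alpha$.

Put $\omega(s)=\sqrt{s/(1+s)}$, so that $\sqrt q\,\psi(q^{-1/2})=\omega(q/\alpha)$. We have $\omega'\ge1/45$ on $(0,4]$, and $q-q_i\ge\alpha/4$. On $F_i$, the three neurons therefore contribute
$$-200\big(\omega(q/\alpha)-\omega(q_i/\alpha)\big)\le-\frac{200}{180}<-1$$
to $yf^\alpha$. Adding them to the reference model makes it misclassify all of $F$.

Let $K=\lfloor\kappa\tau/8000\rfloor$. Fix $\min\{K,2^r\}$ faces in advance, and add the neurons for each balanced one. The width is at most $4+3K\le m$, and $(\ast)$ applies on $\mathcal E$. The expected error is at least
$$(1-16/d-1/n)\min\{1,K\alpha\}\ge c\min\{1,\kappa\sqrt\alpha\}.\qquad∎$$

### 4.2 The guarantee holds for every data distribution

**Theorem 4.2.** *Let $P$ be any distribution on $\mathbb R^d\times\mathbb R$. Let $n\ge\max\{d,3\}$, $B\ge1$ and $0<\alpha\le1$. Then*
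$$\mathbb E\ \sup_\theta\ P\min\{1,|f^\alpha_\theta(x)-y|\}\le CBR\log n,$$
*where the supremum is over interpolating models of all widths with sharpness at most $4B$. An empty supremum is zero.*

No symmetry or tail assumption is needed. By Theorem 4.1, neither term of $R$ can be improved by more than a logarithmic factor. The proof is in Appendix A.3.

## 5 Regime III: With Vanishing Slack, Linearly Many Samples Replace Completeness

The counterexamples add neurons of small total weight to a correct model. The next theorem shows that this is the only kind of failure as $\kappa\to0$.

**Theorem 5.1.** *Let $n\ge C_0d$. With probability at least $1-e^{-d/3}/n$ over an i.i.d. training set, every $\kappa$-flat model with $\kappa\le1$ and $m\ge4$ has the following properties.*

*(i) The first layer concentrates on the relevant coordinates in a weighted sense. With the convention $0/0=0$,*
$$\sum_j|a_j|\,\frac{\|w_j[3:d]\|_2^2}{\|w_j\|_2^2}\le C\kappa .$$

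*(ii) After deleting neurons of total absolute weight at most $C\kappa$, the model with frozen statistics is within $C\sqrt{\kappa d}$ of xor on the whole cube.*

*(iii) Without any deletion, for every $0<\alpha\le1$,*
$$\max_x|f_\theta^\alpha(x)-y|\le C\big(\sqrt{\kappa d}+\kappa/\sqrt\alpha+\sqrt\alpha\big).$$

Taking $\alpha=\kappa=c\epsilon^2/d$ gives uniform error at most $\epsilon$, with a slack that does not depend on the width. The proof is in Appendix A.1.

The sample size has the optimal order. If $n\le d-3$, some nonzero vector is orthogonal to every training $z$. Adding a large multiple of it to each $w_j[3:d]$ preserves the loss and the Hessian, and violates (i) for small $\kappa$.

## 6 Discussion and Conclusion

For this architecture, sharpness controls the weights of the normalized neurons. It does not control their size away from the training set, so any generalization guarantee depends on the inference rule. WLM observe experimentally that SAM generalizes with frozen statistics. Our counterexamples suggest placing this architecture in their third scenario, where SAM succeeds although flat models can fail.

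**Limitations and future work.** We study the simplified BatchNorm of WLM, which follows the activation, uses the full batch, and has no centering or stabilizing constant. Our bounds concern the worst nearly flattest model and do not show that an optimizer reaches it. Gaps of $\log n$ and $\log^2n$ remain in Theorems 3.1 and 4.1. It would be useful to understand why training avoids the neurons of Lemma 3.1.

## A Omitted Proofs

The standard facts (F1)–(F5) are listed in Appendix A.5.

### A.1 The structure of nearly flattest models

Let $P_k$ be the empirical distribution within cluster $k$, and let $Q$ be the uniform distribution of $z$. Fix an absolute constant $\varepsilon\le1/200$, to be chosen in Lemma A.2. The event $\mathcal E$ consists of two conditions.

**(E1)** For every cluster $k$ and every halfspace $H$ in $z$, we have $|p_k-1/4|\le\varepsilon$ and $|P_k(H)-Q(H)|\le\varepsilon$.

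**(E2)** For every vector $v$ and every nonempty $I\subseteq[n]$,
$$\sum_{i\in I}(v^\top z_i)^2\le48\|v\|_2^2\big(d+|I|\log(en/|I|)\big).$$

**Lemma A.1.** *If $C_0$ is large enough in terms of $\varepsilon$ and $n\ge C_0d$, then $\Pr(\mathcal E^c)\le e^{-d/3}/n$.*

*Proof.* Intersections of a cluster with a halfspace in $z$ have at most $4(en/d)^d$ traces on $n$ points. A uniform deviation of at most $\varepsilon/16$ on these sets implies (E1). By (F2), this fails with probability at most $e^{-d/3}/(2n)$ when $C_0$ is large.

For (E2), fix a unit vector $v$ and a set $I$ of size $s$. By (F5) and Markov's inequality,
$$\Pr\Big(\sum_{i\in I}(v^\top z_i)^2>8d+12s\log\frac{en}s\Big)\le2^{s/2}e^{-2d}(en/s)^{-3s}.$$
Take a union bound over $s$, over at most $(en/s)^s$ sets, and over a $1/2$-net of the unit sphere of size at most $5^d$. The total is at most
$$(5/e^2)^d\sum_{s\ge1}5^{-s}\frac sn\le\frac{e^{-d/3}}{2n}.$$
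Passing from the net to the sphere multiplies the bound on the sum of squares by at most 4. ∎

We bound $\|a\|_1$ from below with a dual certificate, as is usual in sparse recovery. Define
$$\Lambda(h)=\sum_ky_k\langle h,\chi_k\rangle_n .$$
On a complete training set this is twice the correlation with the label, which WLM bound by grouping samples with the same $z$. An i.i.d. sample has no such groups. Instead, we show that a neuron close to a cluster indicator loses more by varying on that cluster than it gains by reaching the opposite one.

**Lemma A.2.** *There is an absolute constant $\delta_0>0$ such that the following holds on $\mathcal E$. Let $h=\mathrm{relu}(w^\top x+b)$ have $\|h\|_n=1$, and let $v=w[3:d]$. For $\sigma\in\{\pm1\}$, put $\delta=1-\sigma\Lambda(h)$. Then $\delta\ge0$. If $\delta\le\delta_0$, then $\|w\|_2\ge1/2$, $\|v\|_2\le C\sqrt\delta$, and some cluster $k$ satisfies*
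$$\|h-\chi_k\|_n\le2\sqrt\delta,\qquad|h(x)-\chi_k(x)|\le C\sqrt\delta+|v^\top z|\quad\text{on the cube}.$$

*Proof.* We may assume $\delta\le\delta_0$. Write $g=v^\top z$, so that $h=\mathrm{relu}(\beta_k+g)$ on cluster $k$. Number the clusters so that 1 and 4 have label $\sigma$, with $\beta_1\ge\beta_4$ and $\beta_2\ge\beta_3$. Clusters with the same label are antipodal in the first two coordinates, so
$$\beta_1+\beta_4=\beta_2+\beta_3=2b,\qquad\beta_2\ge b\ge\beta_4. \tag{2}$$
Put $t_k=\langle h,\chi_k\rangle_n=\sqrt{p_k}\,P_kh\ge0$ and $\rho=\|h-\chi_1\|_n$. Since $\rho^2=2-2t_1$,
$$\delta=\rho^2/2-t_4+t_2+t_3. \tag{3}$$
Throughout, $1/5\le p_k\le1/3$, and hence $P_kh^2\le5$.

*Step 1: $\rho$ is small.* By (2) and (E1), $P_4(h>t)\le P_2(h>t)+2\varepsilon$ for every $t\ge0$. Integrate over $[0,M]$ and use $h\le\min\{h,M\}+h^2/M$. This gives
$$P_4h\le P_2h+2\varepsilon M+5/M.$$
Take $M=\varepsilon^{-1/2}$. Since $|\sqrt{p_4}-\sqrt{p_2}|\le C\varepsilon$, we get $t_4\le t_2+C\sqrt\varepsilon$. By (3), $\rho^2\le2\delta_0+C\sqrt\varepsilon$. The choice of $\delta_0$ and $\varepsilon$ thus makes $\rho$ smaller than any prescribed constant. In particular, assume $\rho\le1/50$.

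*Step 2: the parameters are controlled by $\rho$.* We have $P_1(h-p_1^{-1/2})^2\le5\rho^2$. So at least 99% of the samples in cluster 1 satisfy $|h-p_1^{-1/2}|\le23\rho$. At these samples $h>0$, and $g$ lies in the closed interval $U$ with center $p_1^{-1/2}-\beta_1$ and radius $23\rho$. By (E1), $Q(g\in U)\ge0.98$.

The variable $g$ is symmetric under $Q$, so $0\in U$. Let $g'$ be an independent copy of $g$. Both lie in $U$ with probability at least $0.96$. By Cauchy–Schwarz and (F5),
$$2\|v\|_2^2=\mathbb E(g-g')^2\le(46\rho)^2+\sqrt{12\cdot0.04}\,\|v\|_2^2 .$$
For $k\ne1$, (E1) gives $P_k(g\ge0)\ge1/2-\varepsilon$, and so $\rho^2\ge p_k(1/2-\varepsilon)\,\mathrm{relu}(\beta_k)^2$. Together these estimates give
$$|\beta_1-p_1^{-1/2}|\le23\rho,\qquad\|v\|_2\le46\rho,\qquad\beta_k\le4\rho\quad(k\ne1). \tag{4}$$

*Step 3: the opposite cluster contributes little.* By (2) and (4), $\beta_4\le31\rho-\sqrt3\le-1$. Hence $h\le g^2\mathbf 1[|g|>1]$ on cluster 4.

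Let $q=P_n(|g|>1)$. By (E2) with $I=[n]$, we have $q\le P_ng^2\le C\rho^2$. Apply (E2) again to the samples with $|g|>1$, if there are any. Since $q\log(e/q)\le2\sqrt q$,
$$t_4\le\sqrt5\,P_n\big(g^2\mathbf 1[|g|>1]\big)\le C\rho^2(d/n+\rho).$$
This $C$ does not depend on $\delta_0$, $\varepsilon$ or $C_0$. Choose $\delta_0$ and $\varepsilon$ small, and then $C_0$ large, so that $t_4\le\rho^2/4$.

Now (3) gives $\delta\ge\rho^2/4\ge0$. The bounds on $v$ and $h-\chi_1$ follow from (4). Finally, $2\le\beta_1-\beta_4\le2\sqrt2\,\|w\|_2$. ∎

*Proof of Proposition 2.1.* For a complete training set, fix a neuron $h$ and a sign $\sigma$, and number the clusters as in (2). For each $z\in S$,
$$\sigma\sum_ky_kh(k,z)\le h(1,z)\le\Big(\sum_kh(k,z)^2\Big)^{1/2}.$$
Averaging over $S$ and using Jensen's inequality gives $|\Lambda(h)|\le\|h\|_n$. On $\mathcal E$, the same inequality follows from Lemma A.2.

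In either case, an interpolating model satisfies $B_0=\Lambda(y)=\sum_ja_j\Lambda(\phi_j)\le\|a\|_1$. The reference model attains equality, and Lemma 2.1 completes the proof. ∎

From now on, $v_j$ denotes the coefficient of $z$ in the preactivation of the normalized neuron $\phi_j$.

**Lemma A.3.** *Assume $\mathcal E$. Let $\theta$ be $\kappa$-flat with $\kappa\le1$ and $m\ge4$, and let $0<\delta_*\le\delta_0$. There is a set $J$ of neurons such that*
$$\sum_{j\notin J}|a_j|\le\frac{\kappa}{4\delta_*},\qquad\sum_{j\in J}|a_j|\|v_j\|_2^2\le C\kappa,\qquad\|v_j\|_2^2\le C\delta_*\quad(j\in J).$$
*For $j\in J$, the weight vector of $\phi_j$ has norm at least $1/2$. For every $\alpha\in[0,1]$ and every $x$ in the cube,*
$$\Big|\sum_{j\in J}a_j\psi(\phi_j(x))-y\Big|\le C\Big(\sqrt\kappa+\frac\kappa{\delta_*}+\sqrt\alpha\Big)+\sum_{j\in J}|a_j||v_j^\top z|. \tag{5}$$

*Proof.* Ignore neurons with $a_j=0$, and put $\delta_j=1-\mathrm{sign}(a_j)\Lambda(\phi_j)\ge0$. By Lemma 2.1 and Proposition 2.1, $\|a\|_1\le B_0+\kappa/4\le3$. Therefore
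$$\sum_j|a_j|\delta_j=\|a\|_1-B_0\le\kappa/4,\qquad\sum_j|a_j|\sqrt{\delta_j}\le\sqrt\kappa .$$
Take $J=\{j:\delta_j\le\delta_*\}$. Every claim except (5) follows from this display and Lemma A.2.

Let $k(j)$ be the cluster given by Lemma A.2, and put $\bar\chi=\sum_{j\in J}a_j\chi_{k(j)}$. Interpolation gives
$$\|\bar\chi-y\|_n\le2\sqrt\kappa+\kappa/(4\delta_*).$$
The function $\bar\chi-y$ is constant on clusters, so its maximum absolute value is at most $\sqrt5$ times this bound. By (1) and Lemma A.2,
$$|\psi(\phi_j)-\chi_{k(j)}|\le C\sqrt{\delta_j}+|v_j^\top z|+5\sqrt\alpha .$$
Summing over $J$ with weights $|a_j|$ proves (5). ∎

*Proof of Theorem 5.1.* Apply Lemma A.3 with $\delta_*=\delta_0$. The ratio in (i) is at most $4\|v_j\|_2^2$ for $j\in J$ and at most 1 otherwise, which proves (i).

By Cauchy–Schwarz, the last sum in (5) is at most $C\sqrt{\kappa d}$. Taking $\alpha=0$ proves (ii). For $\alpha>0$, the neurons outside $J$ contribute at most $C\kappa\tau$ by (1), which proves (iii). ∎

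### A.2 Proof of the upper bound in Theorem 3.1

Whatever its normalizers, $f^0_\theta$ is an ordinary two-layer ReLU network of width $m$. By (F1), such networks have at most $(N+1)^{m(d+1)}$ activation patterns on $N$ labeled points.

For a fixed pattern, each output is linear in the $m(d+1)$ products of outer and inner weights. The error sets $\{yf\le0\}$ therefore have at most $(N+1)^{2m(d+1)}$ traces. The error set of an interpolating model has empirical mass zero. Apply (F3) with failure probability $1/n$, and take expectations. ∎

### A.3 Proof of Theorem 4.2

Let $\mathcal G(B)$ consist of all finite sums $\sum_ja_j\psi(\phi_j)$, where $\|a\|_1\le B$ and each $\phi_j$ is a neuron with $\|\phi_j\|_n=1$. This class depends on the sample.

**Lemma A.4.** *Let $P$ be any distribution on $\mathbb R^d\times\mathbb R$, and let $n\ge\max\{d,3\}$, $B>0$ and $0<\alpha\le1$. If $\ell:\mathbb R^2\to[0,1]$ is 1-Lipschitz in its first argument, then*
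$$\mathbb E\sup_{G\in\mathcal G(B)}(P-P_n)\,\ell(G(x),y)\le CBR\log n+2/n .$$

*Proof.* Put $\Delta=d\log n/n$. By (F1) and (F3), there is an event $\mathcal V$ of probability at least $1-1/n$ on which all halfspaces satisfy
$$P(H)\le2P_n(H)+C\Delta,\qquad P_n(H)\le2P(H)+C\Delta .$$

We first enclose $\mathcal G(B)$ in a deterministic class. For a neuron $h$ and $t\ge0$, the set $H_t=\{\psi(h)>t\}$ is a halfspace, and $\psi(h)=\int_0^\tau\mathbf 1_{H_t}\,dt$. Define
$$\mathcal N(h)=\int_0^\tau\sqrt{P(H_t)+\Delta}\,dt .$$
If $\|h\|_n=1$, then $\int_0^\infty2tP_n(H_t)\,dt\le1$. Cauchy–Schwarz on $[1,\tau]$ gives $\int_0^\tau\sqrt{P_n(H_t)}\,dt\le1+\sqrt{\log\tau}$. On $\mathcal V$, it follows that
$$\mathcal N(h)\le A:=C\big(1+\sqrt{\log\tau}+\tau\sqrt\Delta\big).$$
Define $\mathcal G^*$ like $\mathcal G(B)$, with the condition $\mathcal N(\phi_j)\le A$ in place of $\|\phi_j\|_n=1$. This class is deterministic and contains $\mathcal G(B)$ on $\mathcal V$. Both suprema lie in $[-1,1]$, so passing to $\mathcal G^*$ costs at most $2/n$ in expectation.

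For independent random signs $\sigma_i$, the integral representation gives
$$\sup_{G\in\mathcal G^*}\frac1n\sum_i\sigma_iG(x_i)\le BA\,\sup_H\frac{\big|\frac1n\sum_i\sigma_i\mathbf 1_H(x_i)\big|}{\sqrt{P(H)+\Delta}} .$$
Condition on the sample. There are at most $(n+1)^{d+1}$ traces, and for each trace only the infimum of the denominator matters. The ratio $P_n(H)/(P(H)+\Delta)$ is at most $C$ on $\mathcal V$, and is always at most $n$. By Massart's lemma, the last supremum has expectation at most $C\sqrt\Delta$. Symmetrization and contraction (F4) now bound the expectation for $\mathcal G^*$ by $CBA\sqrt\Delta$.

Finally, let $s=\tau\sqrt{d/n}$. Since $\log\tau\le s+\log n$, we have $A\le C(1+s)\sqrt{\log n}$. Hence
$$A\sqrt\Delta\le C\big(\sqrt{d/n}+\tau d/n\big)\log n\le CR\log n.\qquad∎$$

*Proof of Theorem 4.2.* By Lemma 2.1, each model under consideration has $f_\theta^\alpha\in\mathcal G(B)$. By (1),
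$$P_n|f^\alpha_\theta-y|=P_n|f_\theta^\alpha-f^0_\theta|\le B\sqrt\alpha\le BR .$$
Let $Z$ be the supremum in Lemma A.4 for $\ell(u,y)=\min\{1,|u-y|\}$. The quantity to be bounded is at most $BR+\mathbb E\max\{Z,0\}$. Since $Z\ge(P-P_n)\ell(0,y)$, we have $\mathbb E\max\{Z,0\}\le\mathbb EZ+n^{-1/2}$. The result follows because $n^{-1/2}\le BR$. ∎

### A.4 Proof of the upper bound in Theorem 4.1

It remains to replace the total sharpness in Theorem 4.2 by the slack. We choose small absolute constants $c_1$ and then $c_2$.

*Large slack.* Suppose $\kappa\ge c_2/\log n$. The reference model shows that every $\kappa$-flat model has sharpness at most $8+\kappa$. Apply Theorem 4.2 with $B=2+\kappa/4\le C\kappa\log n$. This suffices because a misclassified point has $|f_\theta^\alpha-y|\ge1$.

*Small slack.* Suppose $\kappa<c_2/\log n$, and work on $\mathcal E$. Apply Lemma A.3 with $\delta_*=c_1/\log n$. Put $\eta=1/24$ and $g_j=v_j^\top z$, and define
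$$G^\alpha=\sum_{j\notin J}a_j\psi(\phi_j),\qquad G^0=\sum_{j\notin J}a_j\phi_j,\qquad T=\sum_{j\in J}|a_j||g_j|\,\mathbf 1[|g_j|>\eta].$$
Then $G^\alpha\in\mathcal G(B')$ with $B'=\kappa\log n/(4c_1)$.

We have $\sqrt\alpha\le\kappa\le c_2$ and $\kappa/\delta_*\le c_2/c_1$. For small $c_2$, the first term on the right of (5) is therefore at most $1/8$. The second term is at most $3\eta+T$. Applying (5) at $\alpha$ and at $0$ gives, on the whole cube,
$$|f_\theta^\alpha-G^\alpha-y|\le\tfrac14+T,\qquad|f_\theta^0-G^0-y|\le\tfrac14+T. \tag{6}$$

Next we bound $T$. Choose $c_1\le\delta_0$ so that $\|v_j\|_2^2\le\eta^2/(96\log(en))$ for all $j\in J$. By Cauchy–Schwarz and (F5),
$$P\big(g_j^2\mathbf 1[|g_j|>\eta]\big)\le C\|v_j\|_2^2/n .$$
For the set $I$ of samples with $|g_j|>\eta$, (E2) gives
$$\sum_{i\in I}g_j(x_i)^2\le48d\|v_j\|_2^2+\tfrac12\eta^2|I|\le48d\|v_j\|_2^2+\tfrac12\sum_{i\in I}g_j(x_i)^2 .$$
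The left side is thus at most $96d\|v_j\|_2^2$. Since $|g_j|\le g_j^2/\eta$ whenever $|g_j|>\eta$, and $\sum_{j\in J}|a_j|\|v_j\|_2^2\le C\kappa$, we obtain
$$PT+P_nT\le C\kappa d/n\le C\kappa R. \tag{7}$$

Let $\ell(u)=\min\{1/4,\mathrm{relu}(|u|-1/4)\}$. On the training set, (6) gives $|G^0|\le1/4+T$. By (1), $P_n|G^\alpha-G^0|\le B'\sqrt\alpha$. Hence
$$P_n\ell(G^\alpha)\le P_nT+B'\sqrt\alpha\le C\kappa R\log n .$$

At a misclassified point, (6) forces $|G^\alpha|\ge1/2$ or $T\ge1/4$. The error is therefore at most $4P\ell(G^\alpha)+4PT$. By (7) and the last display, this is at most
$$C\kappa R\log n+4\sup_{G\in\mathcal G(B')}(P-P_n)\ell(G).$$
The supremum is nonnegative because $0\in\mathcal G(B')$. Taking expectations with Lemma A.4 and adding $\Pr(\mathcal E^c)$ gives
$$\mathrm{Err}_m(\kappa,\alpha)\le C\kappa R\log^2n+C/n .$$
The last term is absorbed because $\kappa R\ge\kappa\tau d/n\ge1/n$. ∎

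### A.5 Technical lemmas

We use the following standard facts, with the usual measurability conventions. For a class of sets, $\Pi(N)$ is its largest number of traces on $N$ points. Halfspaces are open, and may be empty or the whole space. On the cube, every closed halfspace coincides with an open one.

**(F1) Sauer's lemma.** A class of VC dimension at most $D$ has $\Pi(N)\le(N+1)^D$, and $\Pi(N)\le(eN/D)^D$ for $N\ge D$. Halfspaces in $\mathbb R^D$ have VC dimension $D+1$, or $D$ if their boundaries pass through the origin.

**(F2) VC inequality** (Devroye et al., 1996, Theorem 12.5). For $t>0$,
$$\Pr\big(\sup_A|P_n(A)-P(A)|>t\big)\le8\Pi(n)e^{-nt^2/32}.$$

**(F3) Relative deviations** (a consequence of Boucheron et al., 2005, Theorem 5.1). Let $\xi=C\log(8\Pi(2n)/\delta)/n$. With probability at least $1-\delta$, every set $A$ in the class satisfies $P(A)\le2P_n(A)+\xi$ and $P_n(A)\le2P(A)+\xi$.

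**(F4) Rademacher bounds** (Shalev-Shwartz and Ben-David, 2014, Chapter 26). For a deterministic class and a loss that is 1-Lipschitz in its first argument,
$$\mathbb E\sup_G(P-P_n)\ell(G(x),y)\le2\,\mathbb E\sup_G\frac1n\sum_i\sigma_iG(x_i).$$
Massart's lemma states that $M$ vectors $u$ of Euclidean norm at most $r$ satisfy $\mathbb E\max_u|\sum_i\sigma_iu_i|\le r\sqrt{2\log(2M)}$.

**(F5) Rademacher sums.** Let $g=v^\top z$, where $v$ is a unit vector and $z$ is a uniform sign vector. Then $\mathbb Eg^4\le3$, $\mathbb Ee^{g^2/4}\le\sqrt2$, and $\Pr(|g|>t)\le2e^{-t^2/2}$.
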